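# The Value of Changing Experiments in a Clinical Trial: A Sharp Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

An optimally run trial keeps changing its experiment as evidence arrives. We ask how much this can be worth compared with running one experiment and stopping optimally. We measure performance by regret, the shortfall from the value of perfect information, and assume that stopping never has a negative expected payoff. When the two correct decisions earn the same reward, some single experiment has at most 4/3 times the optimal adaptive regret. For rewards $R_0\ge R_a$ the factor is $1/(x(2-x))$, where $x=\sqrt{R_a}/(\sqrt{R_0}+\sqrt{R_a})$. The bound holds for every menu, prior and observation process, and it is sharp in this generality. A lottery that ignores the prior, the penalties and the statistical model achieves it. We also find the exact worst-case ratio of any given submenu. With equal rewards, the best guarantee for $k$ pre-specified experiments is $\sec\vartheta$, where $\vartheta$ is the first positive root of $\sin^2(k\vartheta)=\cos\vartheta$. For the costs of the Phoenix Champion Trial, a constant 6,500 patients per year is within 2.8% of the optimal regret under continuous monitoring, for every prior and effect size.

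*Key words:* clinical trial, adaptivity gap, optimal stopping, stochastic control, competitive analysis.

## 1. Introduction

A sponsor who monitors a trial makes two kinds of decisions: when to stop, and how quickly to buy information in the meantime. Adapting the second is burdensome. Sites must be opened and closed, and a visible change of pace can disclose interim results.

Wang and Zenios (n.d.), henceforth WZ, solve the joint problem in a diffusion model. Their optimal interval policy moves along an efficient frontier of experiments as the belief changes. Yet in their simulations its median improvement over a policy that repeats one sample size is only 1.0%. Is this a feature of their calibration, or is there a limit to what changing experiments can achieve?

We show that there is a limit, and that it depends only on the ratio of the two rewards. The reason is that the option to stop is a partial substitute for the option to slow down. A slow experiment loses value through discounting, and a fast one can reproduce that loss, together with the saving in future costs, by quitting at a random time.

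**Our Contributions.** First, we find the sharp worst-case ratio between the regrets of the best single experiment and the best adaptive policy (Theorem 1). Second, we give a formula for the worst-case ratio of any submenu (Theorem 2). Third, we determine how many pre-specified experiments a given guarantee requires, exactly for equal rewards and within a factor of two otherwise (Theorem 3). Fourth, we give lower bounds inside the diffusion model, and show that no guarantee survives if stopping can be arbitrarily costly (Proposition 1).

Our upper bounds apply to WZ's diffusion model. The examples that match them exactly are event-driven trials, and we do not determine the exact constant for the diffusion subclass.

**The Organization of the Paper.** §2 discusses related work and §3 sets up the model. §4 treats one experiment, §5 treats several, and §6 returns to the diffusion model. §7 applies the results to the Phoenix Trial and §8 concludes. Proofs are in the Electronic Companion.

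## 2. Literature Review

Our work draws on three streams of literature.

**Controlling the Pace of Learning.** Grossman and Shapiro (1986) study how research effort should vary over a project. Moscarini and Smith (2001) show that the optimal intensity of experimentation increases with the continuation value. Harrison and Sunar (2015) solve an investment problem with a finite menu of learning modes, and WZ extend it to rewards under both hypotheses. These papers characterize the optimal policy. We bound its advantage uniformly over problems.

**Comparing Sequential Designs.** Doerks et al. (2026) prove that, for Brownian motion and symmetric errors, sequential stopping saves between 36% and 75% of a fixed sample. Our benchmark already stops optimally, so we measure the next layer of adaptivity. Li and Liu (2026) rank single experiments under optimal stopping when costs are small or budgets are large. Our comparison is with switching policies and is not asymptotic. Constant-factor guarantees for static policies are known in other models, including pricing (Besbes et al. 2022) and batched search (Dughmi et al. 2026). We know of none for discounted control of the pace of learning.

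**Competitive Analysis and Regret-Minimizing Sets.** We borrow several devices. Reading a discount rate as a killing rate is classical. Random thresholds, and the splitting of a concave function into two-slope pieces, are familiar from ski rental (Lotker et al. 2012). The geometric problem behind Theorem 3 is a variant of the planar regret-minimizing set problem. There, a quarter circle gives a lower bound of order $k^{-2}$ (Nanongkai et al. 2010), and a matching order and a covering formulation are known (Agarwal et al. 2017). We add the reduction from stochastic control and the exact constant for our variant.

## 3. Problem Formulation

A *menu* $\mathcal S$ is a finite set of experiments. Experiment $j$ produces information at rate $\eta_j>0$ and costs $c_j\ge0$ per unit time. The discount rate is $\lambda>0$. We use accumulated information $s=\int\eta\,dt$ as the clock. On this clock, experiment $j$ has discount rate $\delta_j=\lambda/\eta_j$ and cost rate $\gamma_j=c_j/\eta_j$. For nonempty $J\subseteq\mathcal S$, put
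$$\ell_j(v)=\delta_jv+\gamma_j,\qquad h_J(v)=\min_{j\in J}\ell_j(v).$$
Fix $0<\underline R\le\overline R$ and let $\rho=\overline R/\underline R$.

**Definition 1.** A *trial* consists of a filtration $(\mathcal F_s)$ satisfying the usual conditions, with $\mathcal F_0$ trivial, a càdlàg martingale $P$, and a càdlàg adapted process $G$, such that
$$\underline R\le P_s\le\overline R,\qquad 0\le G_s\le P_s.\tag{1}$$

Here $G_s$ is the expected payoff from stopping, and $P_s$ is the expected payoff if the truth were revealed for free. The definition allows composite hypotheses, nuisance parameters and non-Gaussian data.

A *policy* is a progressively measurable $\mathcal S$-valued process $M$ together with a stopping time $\tau\le\infty$. Its value is
$$E\Big[D_\tau G_\tau-\int_0^\tau D_s\gamma_{M_s}\,ds\Big],\qquad D_s=\exp\Big(-\int_0^s\delta_{M_u}\,du\Big),\tag{2}$$
where terminal terms vanish on $\{\tau=\infty\}$. Let $V_J$ be the supremum of (2) over policies that use only experiments in $J$. The *regret* of $J$ is $r_J=P_0-V_J$. We write $V_j$ and $r_j$ when $J=\{j\}$.

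**The Diffusion Model.** In WZ's model, $\theta\in\{0,a\}$. After the standard time change, the log-likelihood ratio is a Brownian motion with unit variance and drift $\pm1/2$, whichever experiments are used. With $\pi_s=\Pr(\theta=a\mid\mathcal F_s)$, we have $P_s=R_0(1-\pi_s)+R_a\pi_s$ and $G_s=G(\pi_s)$, where
$$G(y)=\max\{R_0(1-y)-\kappa_0y,\ R_ay-\kappa_a(1-y)\}.\tag{3}$$
Take $\underline R=\min(R_0,R_a)$ and $\overline R=\max(R_0,R_a)$. Then (1) holds whenever the penalties satisfy $\kappa_0\kappa_a\le R_0R_a$. This includes WZ's calibration, which has $\kappa_0=0$. It also holds for arbitrary penalties if the sponsor may walk away with payoff zero, which replaces $G$ by $G^+$.

**Remark 1.** The floor of zero is a normalization. Suppose $G_s\ge b$, where $-\min_jc_j/\lambda\le b<\underline R$. Subtract $b$ from $G$ and $P$, and add $\lambda b$ to every cost. All regrets are unchanged, and (1) holds with bounds $\underline R-b$ and $\overline R-b$. So it suffices that stopping is never worse than running the cheapest experiment forever.

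## 4. The Guarantee for a Single Experiment

For $u\ge0$, let $j(u)$ minimize $(\lambda u+c_j)/\eta_j$, with ties broken toward larger $\eta_j$. This is the experiment that WZ's policy runs when its continuation value is $u$. Define
$$x=\frac{1}{1+\sqrt\rho},\qquad C^*=\frac1{x(2-x)}.$$

**Theorem 1.**

*i) Let $U$ be uniform on $[x^2\overline R,\ 2x\overline R]$. For every menu and every trial,*
$$\min_{j\in\mathcal S}r_j\le E\big[r_{j(U)}\big]\le C^*r_{\mathcal S}.$$

*ii) For every $C<C^*$ there are a two-experiment menu and a trial with $\min_jr_j>Cr_{\mathcal S}$. The trial can be chosen to have payoff (3), with $\{R_0,R_a\}=\{\underline R,\overline R\}$ and one penalty equal to zero.*

With a common reward $R$, the rule is to draw a value uniformly between $R/4$ and $R$, select the experiment suited to that value, and keep it until stopping. Then $C^*=4/3$, so changing experiments can remove at most a quarter of the best fixed experiment's regret. As the rewards become unequal, $C^*$ grows like $\sqrt\rho/2$.

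The proof rests on two lemmas. The first writes regret as a sum of nonnegative terms.

**Lemma 1.** *The difference between $P_0$ and the value (2) equals*
$$E\Big[\int_0^\tau D_s\ell_{M_s}(P_s)\,ds+D_\tau(P_\tau-G_\tau)\Big].$$

The second bounds the cost of imitating a policy with other experiments.

**Lemma 2.** *Let $(M,\tau)$ be any policy, with discount factor $D$. Let $\mu_s$ be a progressively measurable process taking finitely many values, each a probability vector on $J$. Put $\bar\delta_s=\sum_i\mu_s(i)\delta_i$ and $\bar\gamma_s=\sum_i\mu_s(i)\gamma_i$. Then*
$$r_J\le E\Big[\int_0^\tau D_s\big(\max\{\bar\delta_s,\delta_{M_s}\}P_s+\bar\gamma_s\big)ds+D_\tau(P_\tau-G_\tau)\Big].$$

The imitator quits at rate $(\delta_{M_s}-\bar\delta_s)^+$, so it may quit only while it is running faster than the policy it follows. Both lemmas carry the same weights $D_s$. Their integrands can therefore be compared pointwise, and the law of the data drops out.

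**Remark 2.** The imitator either reaches the original decision at the same information time or quits earlier. When $\kappa_0=0$, quitting can be taken to mean accepting $H_0$. Hence Theorem 1(i) also holds when all designs must obey a bound on the type I error or on total information, provided randomized stopping is allowed. Power need not be preserved.

## 5. Pre-Specified Submenus

Suppose now that the sponsor lists a few permitted experiments, without randomizing and before the statistical model is settled. Let $\Gamma(J)$ be the smallest constant such that $r_J\le\Gamma(J)\,r_{\mathcal S}$ in every trial.

### 5.1. The Ratio of a Given Submenu

**Theorem 2.** *For every nonempty $J\subseteq\mathcal S$,*
$$\Gamma(J)=\max_{j\in\mathcal S}\ \max_{\underline R\le p\le\overline R}\ \max_{0\le w\le p}\ \frac{h_J(w)+\delta_j(p-w)}{\ell_j(p)}.\tag{4}$$

The proof shows that the worst trials are very simple. Nothing is learned until an exponentially distributed time, and then everything is.

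**Corollary 1.** *Let $C^\circ=(1+\sqrt{1+4\rho})/2$. Then $\Gamma(\{j(\overline R/C^\circ)\})\le C^\circ$ for every menu. For each $C<C^\circ$, some menu has $\Gamma(\{j\})>C$ for all $j$.*

With equal rewards, forgoing both the lottery and knowledge of the trial raises the ratio from $4/3$ to the golden ratio.

### 5.2. The Number of Experiments Needed

For $C>1$, let $K(C)$ be the least $k$ such that every menu has a submenu $J$ with $|J|\le k$ and $\Gamma(J)\le C$.

**Theorem 3.** *We have $\max(K_1,K_2)\le K(C)\le K_1+K_2$, where*
$$K_1=\left\lceil\frac{\arcsin(C^{-1/2})}{\arccos(C^{-1})}\right\rceil,\qquad K_2=\left\lceil\frac{\operatorname{arcosh}\sqrt\rho}{\operatorname{arcosh}C}\right\rceil.$$
*In particular, when $\rho=1$,*
$$\sup_{\mathcal S}\ \min_{|J|\le k}\Gamma(J)=\sec\vartheta_k,$$
*where $\vartheta_k$ is the unique root of $\sin^2(k\vartheta)=\cos\vartheta$ in $(0,\pi/(2k))$.*

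| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\sec\vartheta_k$ | 1.618 | 1.194 | 1.097 | 1.058 | 1.039 |

Thus, with equal rewards, three experiments come within 10% of the optimal regret in all trials at once, however long the efficient frontier is. For large $k$ the excess is asymptotic to $\pi^2/(8k^2)$. Choosing the submenu with knowledge of the trial cannot improve this order (§EC.4.3).

## 6. Lower Bounds in the Diffusion Model

**Proposition 1.** *In the diffusion model, consider the supremum of $\min_jr_j/r_{\mathcal S}$ over priors, penalties and two-experiment menus.*

*i) With $R_0=R_a$ and $\kappa_0=0$, it exceeds $1.10$.*

*ii) With payoff $G^+$, it is at least*
$$1+\Big(e^{1/(\rho\xi)}-1+\frac{\xi}{1-\xi}\Big)^{-1}\quad\text{for every }\xi\in(0,1).$$

*iii) With payoff $G$ and unrestricted penalties, it is infinite, even when $R_0=R_a$.*

The bound in (ii) exceeds $1.18$ at $\rho=1$ and $\xi=2/3$. With $\xi=\rho^{-1/2}$, its ratio to $C^*$ tends to one as $\rho\to\infty$. So Theorem 1 is asymptotically sharp already for Brownian observations with a walk-away option. Part (iii) shows that the floor on the stopping payoff cannot be dropped.

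## 7. Numerical Study

WZ calibrate the Phoenix Champion Trial with $(R_0,\kappa_0,R_a,\kappa_a)=(3000,0,2700,4000)$, in millions, and $\lambda=\ln1.1$. Their cost estimates give an annual cost of
$$c(n)=4\times10^{-6}n^2+0.0225n+c_O$$
for $n$ patients per year. We take $c_O=4$, approximately the overhead implied by their tables. Information is proportional to $n$. The constant of proportionality, which contains the effect size, cancels in (4), so we may set $\ell_n(v)=(\lambda v+c(n))/n$.

We apply Remark 1 with $b=\min_yG(y)\approx835.05$. For a single experiment, the quotient in (4) is affine in $w$, and at $w=0$ and $w=p$ it is monotone in $p$. Only three payoff levels therefore matter.

| $v$ | $b$ | 2700 | 3000 |
|---|---|---|---|
| $\ell_{6500}(v)$ | 0.06136 | 0.08871 | 0.09310 |
| $\inf_{n>0}\ell_n(v)$ | 0.05907 | 0.08716 | 0.09061 |

Theorem 2 gives
$$\Gamma(\{6500\})\le\max\Big\{1+\frac{0.00230}{0.08716},\ \frac{0.08871}{0.08716},\ \frac{0.09311}{0.09060}\Big\}<1.028.$$
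The rate 6,500 is also the one used by WZ's constant-size policy in their baseline scenario. Its reported regret there is about $2850-1878=972$. At that level of regret, our bound limits the gain from changing rates to less than 27, or 1.5% of the trial's value. This last comparison is only indicative, because their simulations review the data yearly and our bound assumes continuous monitoring.

## 8. Discussion

When rewards are balanced and the sponsor can leave, optimal stopping with one experiment already comes within a small factor of the optimal regret. Large relative gains from changing experiments require very unequal rewards or a costly exit. Formula (4) lets a sponsor bound the gain from costs and payoffs alone.

The analysis has limitations. Experiments must differ only in pace and price. This is true in WZ's diffusion limit, but it excludes delayed outcomes and choices among treatment arms. We do not treat a constraint on power. The exact constant for the diffusion subclass remains open, as does the exact value of $K(C)$ for unequal rewards.

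## References

Agarwal PK, Kumar N, Sintos S, Suri S (2017) Efficient algorithms for k-regret minimizing sets. arXiv:1702.01446.

Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. *Operations Research* 70(2):1143–1152.

Doerks H, Ekström E, Wang Y (2026) The relative efficiency of sequential tests. arXiv:2603.00216.

Dughmi S, Kalayci YH, Livanos V, Prasad A (2026) Batched Pandora's box. arXiv:2609.04059.

Grossman GM, Shapiro C (1986) Optimal dynamic R&D programs. *RAND Journal of Economics* 17(4):581–593.

Harrison JM, Sunar N (2015) Investment timing with incomplete information and multiple means of learning. *Operations Research* 63(2):442–457.

Li Z, Liu T (2026) Ranking experiments under sequential sampling. arXiv:2608.19897.

Lotker Z, Patt-Shamir B, Rawitz D (2012) Rent, lease, or buy: Randomized algorithms for multislope ski rental. *SIAM Journal on Discrete Mathematics* 26(2):718–736.

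Moscarini G, Smith L (2001) The optimal level of experimentation. *Econometrica* 69(6):1629–1644.

Nanongkai D, Das Sarma A, Lall A, Lipton RJ, Xu J (2010) Regret-minimizing representative databases. *Proceedings of the VLDB Endowment* 3:1114–1124.

Wang Z, Zenios S (n.d.) Adaptive design of clinical trials: A sequential learning approach. Manuscript submitted to *Operations Research*.

---

# Electronic Companion

## Appendix EC.1. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Multiply the identity $1=D_\tau+\int_0^\tau\delta_{M_s}D_s\,ds$ by $P_\infty$ and take expectations. Conditioning on $\mathcal F_\tau$ and on $\mathcal F_s$ gives
$$P_0=E\Big[D_\tau P_\tau+\int_0^\tau\delta_{M_s}D_sP_s\,ds\Big].$$
Now subtract (2). The same argument applies to any bounded progressively measurable discount and cost rates, provided the discount rate is bounded away from zero. □

*Proof of Lemma 2.* Let $\bar D_s=\exp(-\int_0^s\bar\delta_u\,du)$. We first show that every stopping time $\sigma$ satisfies
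$$V_J\ge E\Big[\bar D_\sigma G_\sigma-\int_0^\sigma\bar D_s\bar\gamma_s\,ds\Big].\tag{5}$$
Divide $[0,1)$ into consecutive intervals of lengths $\mu_s(i)$, $i\in J$. Set $M^n_s=i$ when the fractional part of $ns$ lies in the $i$th interval. Rapidly oscillating periodic functions converge weakly to their means. Applying this on each of the finitely many level sets of $\mu$ gives, on every path and for every integrable $f$,
$$\int f(s)\mathbf 1\{M^n_s=i\}\,ds\to\int f(s)\mu_s(i)\,ds.$$
Hence the discount factors of $M^n$ converge pointwise to $\bar D$. They are dominated by $\exp(-s\min_j\delta_j)$. The value of $(M^n,\sigma)$ therefore converges to the right side of (5).

Next put $A_s=\int_0^s(\delta_{M_u}-\bar\delta_u)^+du$ and $\zeta_y=\inf\{s:A_s>y\}$. Apply (5) with $\sigma=\tau\wedge\zeta_y$, and discard the nonnegative terminal payoff on $\{\zeta_y<\tau\}$. Integrate against $e^{-y}dy$ on $(0,\infty)$. Since $\zeta_y\ge s$ exactly when $A_s\le y$, we obtain
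$$V_J\ge E\Big[\tilde D_\tau G_\tau-\int_0^\tau\tilde D_s\bar\gamma_s\,ds\Big],\qquad \tilde D_s=\bar D_se^{-A_s}.$$
The factor $\tilde D$ has discount rate $\max\{\bar\delta_s,\delta_{M_s}\}$. Lemma 1 gives the claimed inequality with $\tilde D$ in place of $D$. Finally, $\tilde D\le D$, and the terms it multiplies are nonnegative. □

We will also need the solution of one family of trials. Call a trial *memoryless with parameters $(p,g,m)$* if nothing is observed before an exponential time $\sigma$ of mean $m$, if $(P_s,G_s)=(p,g)$ for $s<\sigma$, and if $G_s=P_s$ for $s\ge\sigma$.

**Lemma EC.1.** *In such a trial,*
$$r_J=\min\Big\{p-g,\ \min_{i\in J}f_i(p,m)\Big\},\qquad f_i(p,m)=\frac{m\,\ell_i(p)}{1+m\delta_i}.$$

*Proof.* Before $\sigma$, a policy follows a deterministic schedule $M$ with a deterministic quitting time $T\le\infty$. Put $Q_s=e^{-s/m}D_s$. By Lemma 1, its regret is at least
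$$\int_0^TQ_s\ell_{M_s}(p)\,ds+Q_T(p-g)=\int_0^Tf_{M_s}(p,m)\,(-dQ_s)+Q_T(p-g).$$
This is a weighted average of the listed numbers. Each of them is attained, either by stopping at once or by running one experiment until $\sigma$. □

## Appendix EC.2. Proof of Theorem 1

We give a sufficient condition on the lottery, verify it for the uniform law, and then construct the extremal trials.

### EC.2.1. Step I: A Sufficient Condition

**Lemma EC.2.** *Let $C\ge1$. Suppose a random variable $U\ge0$ satisfies, for all $\xi>0$,*
$$\xi\Pr(U\ge\xi)\le(C-1)\underline R,\qquad(\overline R-\xi)\Pr(U<\xi)\le(C-1)\xi.\tag{6}$$
*Then $E[r_{j(U)}]\le Cr_{\mathcal S}$ for every menu and trial.*

*Proof.* The function $h=h_{\mathcal S}$ is nonnegative, increasing, concave and piecewise linear on $[0,\infty)$. So it is a finite sum
$$h(v)=\alpha_0+\alpha_1v+\sum_n\nu_n\min(v,\xi_n),\qquad \alpha_0,\alpha_1\ge0,\quad\nu_n,\xi_n>0.$$
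Let $I=j(U)$. The line $\ell_I$ agrees with $h$ just to the right of $U$. Hence
$$\ell_I(w)=\alpha_0+\alpha_1w+\sum_n\nu_n\big(w\mathbf 1\{U<\xi_n\}+\xi_n\mathbf 1\{U\ge\xi_n\}\big).$$

Fix $j\in\mathcal S$ and $p\in[\underline R,\overline R]$. Define
$$W=p\,\mathbf 1\{\delta_I>\delta_j\},\qquad v=\frac{EW+(C-1)p}{C}.$$
We claim that $E\ell_I(W)\le Ch(v)$, and we check this term by term. The first two terms require $1\le C$ and $EW\le Cv$, which hold. For the others, let $Y=W\mathbf 1\{U<\xi\}+\xi\mathbf 1\{U\ge\xi\}$. By (6),
$$EY\le EW+\xi\Pr(U\ge\xi)\le Cv,\qquad EY\le\xi+(\overline R-\xi)\Pr(U<\xi)\le C\xi.$$
So $EY\le C\min(v,\xi)$, which proves the claim.

Since $h\le\ell_j$, it follows that
$$E\big[\max(\delta_I,\delta_j)p+\gamma_I\big]=E\ell_I(W)+\delta_j(p-EW)\le C\ell_j(v)+\delta_j(p-EW)=C\ell_j(p).\tag{7}$$
Now take any policy $(M,\tau)$. Apply Lemma 2 to each singleton $\{i\}$, average over the law of $I$, and use (7) with $j=M_s$ and $p=P_s$. By Lemma 1, $E[r_I]$ is at most $C$ times the regret of $(M,\tau)$. Taking the infimum over policies completes the proof. □

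### EC.2.2. Step II: Proof of Part (i)

Scale payoffs and costs so that $\overline R=1$. Then $\underline R=x^2/(1-x)^2$ and $C^*-1=C^*(1-x)^2$. The variable $U$ has density $C^*$ on $[x^2,2x]$. Therefore
$$\xi\Pr(U\ge\xi)\le C^*\xi(2x-\xi)^+\le C^*x^2=(C^*-1)\underline R.$$
The second condition in (6) is trivial unless $x^2<\xi<1$. In that range,
$$(1-\xi)\Pr(U<\xi)\le C^*(1-\xi)(\xi-x^2)=C^*\big[(1-x)^2\xi-(\xi-x)^2\big]\le(C^*-1)\xi.$$
Lemma EC.2 now applies. □

### EC.2.3. Step III: Proof of Part (ii)

Take $R_0=1$ and $R_a=q=x^2/(1-x)^2$. Put $H=q^2/(x+q)$ and $B=(1-x)H$. For small $\varepsilon>0$, use the menu and penalties
$$\ell_1(v)=v/x,\qquad\ell_2(v)=1+\varepsilon v,\qquad\kappa_0=0,\qquad\kappa_a=q/\varepsilon.$$
The only observation is an event that reveals $\theta$. Its waiting time depends on a hidden type, and is exponential and independent of $\theta$ given the type.

- With probability $1-\omega$ the type is *easy*. The mean wait is $d=B\omega$, and $\Pr(\theta=a)=\varepsilon$.
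- With probability $\omega$ the type is *hard*. The mean wait is $q$, and $\Pr(\theta=a)=1-\varepsilon$.

The conditional means of $R_\theta$ are $p_e=1-\varepsilon+\varepsilon q$ and $p_h=\varepsilon+(1-\varepsilon)q$.

Before the event the belief is at most $1-\varepsilon$, so the best terminal decision is to accept $H_0$, whether or not the type is known. Revealing the type therefore leaves the value of each policy unchanged and enlarges the set of policies. Lemma EC.1 gives
$$r_i\ge(1-\omega)\min\{\varepsilon q,f_i(p_e,d)\}+\omega\min\{(1-\varepsilon)q,f_i(p_h,q)\}.$$
Divide by $\omega$, let $\omega\to0$, and then let $\varepsilon\to0$. The lower bound tends to $B/x+H$ for $i=1$ and to $B+q$ for $i=2$. Both limits equal $H/x$. For the second, use $q=H(1+(1-x)^2/x)$.

For the adaptive policy, run experiment 2 until information time $\sqrt d$, then run experiment 1, and stop at the event. By Lemma 1,
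$$r_{\mathcal S}\le(1-\omega)\big[d\,\ell_2(p_e)+d\,e^{-1/\sqrt d}\ell_1(p_e)\big]+\omega\big[\sqrt d\,\ell_2(p_h)+f_1(p_h,q)\big].$$
After division by $\omega$, the same limits give $B+H=(2-x)H$. The ratio of the two bounds tends to $1/(x(2-x))$. □

## Appendix EC.3. Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Denote the right side of (4) by $\hat\Gamma$. Taking $w=p$ and $j=j(p)$ shows that $\hat\Gamma\ge1$.

For the upper bound, fix $j$ and $p$. By the minimax theorem,
$$\min_\mu\max_{0\le w\le p}\Big[\sum_{i\in J}\mu(i)\ell_i(w)+\delta_j(p-w)\Big]=\max_{0\le w\le p}\big[h_J(w)+\delta_j(p-w)\big]\le\hat\Gamma\ell_j(p),$$
where $\mu$ ranges over probability vectors on $J$. The inner maximum on the left equals $\max(\bar\delta,\delta_j)p+\bar\gamma$. Given $\varepsilon>0$, the minimizing $\mu$ satisfies the same bound with $\hat\Gamma+\varepsilon$ in a neighborhood of $p$. By compactness, there is a measurable choice $\mu(j,p)$ with finitely many values that does so for all $(j,p)$. Lemmas 1 and 2, with $\mu_s=\mu(M_s,P_s)$, give $r_J\le(\hat\Gamma+\varepsilon)r_{\mathcal S}$.

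For the lower bound, fix $j$, $p$ and $0<w<p$. Consider the memoryless trial $(p,0,m)$ with $m=(p-w)/h_J(w)$. We have
$$f_i(p,m)-(p-w)=\frac{m(\ell_i(w)-h_J(w))}{1+m\delta_i}.$$
So $r_J=p-w$ by Lemma EC.1, and
$$\frac{r_J}{r_{\mathcal S}}\ge\frac{p-w}{f_j(p,m)}=\frac{h_J(w)+\delta_j(p-w)}{\ell_j(p)}.\tag{8}$$
The cases $w=0$ and $w=p$ follow by continuity. □

*Proof of Corollary 1.* Put $u=\overline R/C^\circ$. Since $C^\circ(C^\circ-1)=\rho$, we have $u=(C^\circ-1)\underline R$ and $\overline R-u=(C^\circ-1)u$. So the constant $U=u$ satisfies (6) with $C=C^\circ$.

Conversely, take $\ell_1(v)=v/u$ and $\ell_2(v)=1+\varepsilon v$. In (4), the choice $(j,p,w)=(1,\underline R,0)$ gives $\Gamma(\{2\})\ge C^\circ$. The choice $(2,\overline R,\overline R)$ gives $\Gamma(\{1\})\ge C^\circ/(1+\varepsilon\overline R)$. Let $\varepsilon\to0$. □

## Appendix EC.4. Proof of Theorem 3

Scale so that $\underline R=1$ and $\overline R=\rho$. Let $\Gamma_1(J)$ be the supremum of $r_J/r_{\mathcal S}$ over the memoryless trials $(1,0,m)$. Let $\Gamma_2(J)=\max_{1\le p\le\rho}h_J(p)/h_{\mathcal S}(p)$. Both are at most $\Gamma(J)$.

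The quotient in (4) equals $1+(h_J(w)-\ell_j(w))/\ell_j(p)$. At a maximizer it is at least one, so lowering $p$ to $\max(w,1)$ does not reduce it. Together with (8), this shows that
$$\Gamma=\max(\Gamma_1,\Gamma_2),\qquad\text{and }\Gamma=\Gamma_1\text{ when }\rho=1.\tag{9}$$

We use the following elementary fact twice.

**Lemma EC.3.** *Suppose finitely many intervals cover $X\subseteq\mathbb R$, but no subfamily of at most $k$ does. Then $X$ contains points $t_0<\dots<t_k$, no two of which lie in a common interval of the family.*

*Proof.* Keep one point of $X$ for each pattern of membership in the intervals, so that $X$ is finite. Select the smallest uncovered point, and cover it by the interval that reaches furthest to the right in $X$. Repeat. This takes more than $k$ steps, and the first $k+1$ selected points have the stated property. □

### EC.4.1. Step I: The Ratio $\Gamma_1$ Requires Exactly $K_1$ Experiments

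Put $z=1/C$ and $t=1/m$, and define
$$\varphi_i(t)=\frac{t+\delta_i}{\delta_i+\gamma_i},\qquad\varphi=\max_{i\in\mathcal S}\varphi_i.$$
Lemma EC.1 gives $1/r_J=\max\{1,\max_{i\in J}\varphi_i(t)\}$. Thus $\Gamma_1(J)\le C$ exactly when the sets $I_i=\{t>0:\varphi_i(t)\ge z\varphi(t)\}$, $i\in J$, cover $X=\{t>0:\varphi(t)>C\}$. Each $I_i$ is an interval because $\varphi$ is convex.

*Sufficiency.* Suppose that no $k$ intervals cover $X$. Take $t_0<\dots<t_k$ from Lemma EC.3, and label by $l$ an experiment that attains $\varphi(t_l)$. Then $\varphi_{l+1}(t_l)<z\varphi_l(t_l)$ and $\varphi_l(t_{l+1})<z\varphi_{l+1}(t_{l+1})$. Multiplying these gives
$$\frac{(t_l+\delta_{l+1})(t_{l+1}+\delta_l)}{(t_l+\delta_l)(t_{l+1}+\delta_{l+1})}<z^2.\tag{10}$$
The numerator minus the denominator is $(t_{l+1}-t_l)(\delta_{l+1}-\delta_l)$, so $\delta_l$ decreases in $l$. Hence the angles $\psi_l\in(0,\pi/2)$ defined by $\sin^2\psi_l=t_l/(t_l+\delta_l)$ increase.

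By Cauchy–Schwarz, the numerator in (10) is at least $(\sqrt{t_lt_{l+1}}+\sqrt{\delta_l\delta_{l+1}})^2$. So $\cos(\psi_{l+1}-\psi_l)<z$. Also $\cos^2\psi_0\le1/\varphi_0(t_0)<z$, because $\gamma_0\ge0$ and $t_0\in X$. Adding the angles gives $\arccos\sqrt z+k\arccos z<\pi/2$, which means $k<K_1$.

*Necessity.* Let $1\le k<K_1$. Choose $\psi_0<\dots<\psi_k$ in $(\arccos\sqrt z,\pi/2)$ with all gaps greater than $\arccos z$. Define a menu of $k+1$ experiments by
$$\delta_l=\cot\psi_l,\qquad\gamma_l=\frac{\cos\psi_0-\cos\psi_l}{\sin\psi_l}.$$
At $t_l=\tan\psi_l$,
$$\varphi_i(t_l)=\frac{\cos(\psi_i-\psi_l)}{\cos\psi_0\cos\psi_l}.$$
So $t_l\in X$, and $t_l$ belongs only to $I_l$. Every experiment is needed.

### EC.4.2. Step II: The Ratio $\Gamma_2$ Requires Exactly $K_2$ Experiments

Assume $\rho>1$. Write $\ell_i(p)=\delta_i(p+a_i)$, where $a_i=c_i/\lambda$. For $0<p<p'$ and $0\le a<a'$, define $d>0$ by
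$$\cosh^2d=\frac{(p+a')(p'+a)}{(p+a)(p'+a')}=1+\frac{(p'-p)(a'-a)}{(p+a)(p'+a')}.\tag{11}$$
In the hyperbolic upper half-plane, the nested geodesics with endpoints $\{-a,p\}$ and $\{-a',p'\}$ are at distance $2d$. Indeed, (11) is a cross-ratio, and an isometry makes the two semicircles concentric. For radii $1$ and $e^{2d}$, the distance is $2d$ and the cross-ratio is $\cosh^2d$.

*Sufficiency.* We have $\Gamma_2(J)\le C$ exactly when the sets $\{p:\ell_i(p)\le Ch_{\mathcal S}(p)\}$, $i\in J$, cover $[1,\rho]$. These sets are intervals because $h_{\mathcal S}$ is concave. If no $k$ of them cover, take $p_0<\dots<p_k$ from Lemma EC.3, and label by $l$ a minimizing experiment at $p_l$. Then
$$\frac{\ell_{l+1}(p_l)}{\ell_l(p_l)}\cdot\frac{\ell_l(p_{l+1})}{\ell_{l+1}(p_{l+1})}>C^2.\tag{12}$$
The left side is the cross-ratio in (11). So $a_l$ increases, and consecutive geodesics $\{-a_l,p_l\}$ are more than $2\operatorname{arcosh}C$ apart.

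The shortest segment from the first geodesic to the last crosses all the others in order, so its length exceeds $2k\operatorname{arcosh}C$. The cross-ratio of the first and last is at most $(p_k+a_0)/(p_0+a_0)\le\rho$. Hence $k\operatorname{arcosh}C<\operatorname{arcosh}\sqrt\rho$, which means $k<K_2$.

*Necessity.* Let $1\le k<K_2$. For large $a$, the geodesics $\{0,1\}$ and $\{-a,\rho\}$ are at a distance $2kd$ with $\cosh d>C$. Divide their common perpendicular into $k$ equal parts, and draw the perpendicular geodesic at each division point. This gives nested geodesics $\{-a_l,p_l\}$, $l=0,\dots,k$.

Choose the ratios $\delta_{l+1}/\delta_l$ so that both factors in (12) equal $\cosh d$. The affine function $\ell_{l+1}-\ell_l$ is then positive on $[0,p_l]$ and negative on $[p_{l+1},\infty)$. So $\ell_i(p_l)$ increases as $i$ moves away from $l$ in either direction. It follows that $\ell_i(p_l)>C\ell_l(p_l)$ for all $i\ne l$, and every experiment is needed.

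### EC.4.3. Step III: Conclusion

By (9), the two necessity arguments give $K(C)\ge\max(K_1,K_2)$. The union of the two covering submenus gives $K(C)\le K_1+K_2$. When $\rho=1$, only Step I is needed and $K(C)=K_1$. Writing $C=\sec\vartheta$, we have $K_1\le k$ exactly when $k\vartheta\ge\arcsin\sqrt{\cos\vartheta}$, that is, when $\vartheta\ge\vartheta_k$. □

We finally verify the last claim of §5.2. Let $\rho=1$ and $1<C<\sec\vartheta_{2k-1}$. Step I gives $2k$ experiments and $2k$ memoryless trials, such that omitting experiment $l$ multiplies the regret in trial $l$ by more than $C$. Select one of these trials with probability inversely proportional to its optimal regret. Announce and start it at information time $\varepsilon$, with $G=0$ and $P=1$ until then. As $\varepsilon\to0$, each $r_J$ tends to the weighted average of its regrets in the component trials. A submenu of size $k$ omits half the experiments, so its limiting ratio is at least $(1+C)/2$. The excess is therefore still of order $k^{-2}$.

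## Appendix EC.5. Proof of Proposition 1

Multiply every $\eta_j$ by $2n$ and measure information in units of $2n$. The lines $\ell_j$ are unchanged, and the log-likelihood ratio becomes $L_s=\pm ns+\sqrt{2n}\,Z_s$ for a standard Brownian motion $Z$. Let $\omega=\pi_0$ and $a_i=c_i/\lambda$. Running experiment $i$ until $s$ and then collecting $R$ yields
$$\Phi_i(R,s)=e^{-\delta_is}(R+a_i)-a_i.$$

*Part (i).* Take $R_0=R_a=1$, $\kappa_0=0$ and $\kappa_a=e^n$. Let $\sigma_n$ be the first time at which accepting $H_a$ has positive expected payoff. Under $H_a$, $\sigma_n\to1$ in probability. Since $G(\pi_s)\le1-\pi_s+\mathbf 1\{s\ge\sigma_n\}$, we have $V_i\le1-\omega+E[\Phi_i(1,\sigma_n)^+]$. Hence
$$\limsup_nV_i\le2(1-\omega)+\Phi_i(1,1)^+.$$
Take $\delta_1=5/2$, $a_1=1/(e^{5/2}-1)$ and $\ell_2(v)=1+\varepsilon v$. The bounds for both experiments tend to zero as $\omega\to1$ and $\varepsilon\to0$.

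Now run experiment 1 until $0.3$ and experiment 2 until $1+\varepsilon$, and then stop. The terminal payoff lies in $[0,1]$ and tends to one in probability under $H_a$. In the same limits, the value tends to $\Phi_1(0.3,0.3)>0.094$. The limiting regret ratio is thus at least $1/0.906>1.10$.

*Parts (ii) and (iii).* Take $R_0=1$, $R_a=q=1/\rho$, $\kappa_0=e^{nd_0}$ and $\kappa_a=e^{nd_a}$, where $0<d_0<d_a$. Define
$$\sigma_n=\inf\{s:G(\pi_s)\ge-\max_ia_i\},\qquad\tau_n=\inf\{s:P_s-G(\pi_s)\le1/n\}.$$
Each is the exit time of $L$ from an interval with endpoints $-nd_0+o(n)$ and $nd_a+o(n)$. So both tend to $d_\theta$ in probability.

Consider a policy that uses only experiment $i$. If it stops before $\sigma_n$, its net payoff is at most $0$ under $G^+$. Under $G$, it is at most $-a_i\le\Phi_i(R_\theta,\sigma_n)$. If it stops at $\tau\ge\sigma_n$, its terminal payoff is at most $E[R_\theta\mid\mathcal F_\tau]$, and $\Phi_i(R_\theta,\cdot)$ is decreasing. By bounded convergence,
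$$\limsup_nV_i\le\begin{cases}E[\Phi_i(R_\theta,d_\theta)^+]&\text{under }G^+,\\ E[\Phi_i(R_\theta,d_\theta)]&\text{under }G.\end{cases}$$

Take $\ell_1(v)=v/\xi$, $\ell_2(v)=1+\varepsilon v$ and $d_0=B\omega$, with $B>0$ to be chosen. Put $H=q(1-e^{-d_a/\xi})$. For the adaptive policy, run experiment 2 until $d_0$, then run experiment 1, and stop at $\tau_n$. Lemma 1 does not use $G\ge0$, so under either payoff
$$\limsup_nr_{\mathcal S}\le d_0\ell_2(1)+\omega H.$$
Let $n\to\infty$, then $\omega\to0$, and then $\varepsilon\to0$. The limiting bounds are
$$\frac{r_{\mathcal S}}\omega\le B+H,\qquad\frac{r_1}\omega\ge\frac B\xi+H,\qquad\frac{r_2}\omega\ge\begin{cases}B+\min(q,d_a)&\text{under }G^+,\\ B+d_a&\text{under }G.\end{cases}$$

For (ii), choose $d_a=q$ and $B=\xi(q-H)/(1-\xi)$. Both lower bounds then equal $B+q$, and
$$\frac{B+q}{B+H}=1+\Big(\frac{\xi}{1-\xi}+e^{q/\xi}-1\Big)^{-1}.$$
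For (iii), choose $q=B=1$ and $d_a=1/\xi$. The ratio is at least $1/(2\xi)$, which is unbounded as $\xi\to0$. □
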